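\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\CF}{\mathcal{C}(F)}

\title{Cerf Theory for ReLU Neural Networks:\\
In Dimension Six and Higher, Cancelling Critical Vertices
Can Require Non-Computable Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study paths of ReLU networks on $\R^n$ that tend to $+\infty$ at infinity and are piecewise linear Morse along their decision boundaries. On such a path the decision region changes by a \emph{surgery} whenever a critical vertex crosses the boundary. With one hidden layer and no bound on the width, we show that the theory agrees with smooth topology. The space of networks with regular decision boundary has the weak homotopy type of its smooth counterpart, and inside a smoothly standard ball all critical vertices but one can be cancelled without surgery.

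For fixed $n\geq 6$, this fails under every computable bound $\Phi(m)$ on the number of neurons along the path, at any depth. Let $\omega$ be computable, nondecreasing and unbounded, and let $m$ be large. Among generic networks with one hidden layer of width $m$ there are a ball that always retains $m^n/\omega(m)$ critical vertices, two smoothly isotopic decision regions that are $m^n/\omega(m)$ surgeries apart, and $m^{cm}$ smoothly isotopic decision regions no two of which can be joined without surgery. The corresponding upper bounds are $O(m^n)$, $O(m^n)$ and $m^{O(m)}$.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

A neural network is trained by moving it through its parameter space. Extra width is known to make this motion easier: for example, sufficiently wide shallow networks have no spurious valleys in their empirical risk for convex losses \cite{VBB}. It is natural to ask how much extra width is needed when the motion must also respect the shape of the decision region.

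Much is known about the shapes that a fixed architecture can express \cite{Beshkov,EG,GL,GLM}. Far less is known about how the networks that express one shape are arranged among themselves. Suppose that two networks have the same decision region up to isotopy. Can one be moved to the other without changing the topology on the way? If a network has many more critical points than its decision region requires, can the surplus be removed? Such questions underlie any attempt to simplify a classifier by topological means, as in \cite{CNBW}.

For smooth functions they belong to Cerf theory, the study of families of Morse functions \cite{Cerf}. We take them up for ReLU networks. The answers are positive if the width is unrestricted. In input dimension at least six they are negative, by nearly the largest possible margin, if the size of the network is restricted in any computable way.

\subsection{Contributions and Related Work}

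We work with the canonical polyhedral complex $\CF$ of \cite{GL}, the sign sequences of \cite{Masden}, and the piecewise linear (PL) Morse theory of \cite{GLM}. Our starting point is the paper of Brooks and Masden \cite{BM}. They use the cross-polytope structure at the vertices of $\CF$ to build a discrete gradient vector field with one critical cell for each PL critical vertex. One of their motivations is that discrete Morse theory can then simplify this field by cancellation. They also ask for a classification of the complexes and $\nabla F$-orientations realized by a fixed architecture. We determine how far cancellation can go in the worst case, and we study classification up to deformation.

All networks below are \emph{coercive}, so their decision regions $\{F\le 0\}$ are compact. A \emph{deformation} is a path of such networks that are PL Morse along their decision boundaries, and a \emph{surgery} is a meeting of the boundary with a critical vertex (\Cref{def:deformation}). The \emph{smooth type} of a generic network with one hidden layer is the isotopy class of its decision region after the corners are rounded.

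\begin{enumerate}
\item \textit{Unbounded width.} In every input dimension, the space of one-hidden-layer networks with regular decision boundary is weakly homotopy equivalent to the corresponding space of smooth functions (\Cref{thm:stable}). Thus smooth type is a complete invariant of deformation without surgery among these networks. Every smooth handle decomposition of the decision region can be reached by such a deformation (\Cref{thm:cancel}).

\item \textit{Computable size.} Our main result is \Cref{thm:main}. Fix $n\geq6$, a computable function $\Phi$, and a computable nondecreasing unbounded function $\omega$. For all large $m$ there is a generic $(n,m,1)$ network whose decision region is a ball, and which keeps at least $m^n/\omega(m)$ critical vertices under every deformation without surgery through networks of any depth with at most $\Phi(m)$ neurons. Discrete cancellation does no better. There are also two generic $(n,m,1)$ networks of the same smooth type that cannot be joined at this size with fewer than $m^n/\omega(m)$ surgeries. Both bounds are optimal up to a factor $O(\omega(m))$.

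\item \textit{The number of classes.} For $n\geq 6$ and large $m$, one fixed smooth type contains $m^{cm}$ generic $(n,m,1)$ networks, no two of which can be joined without surgery at size $\Phi(m)$. The generic networks of this architecture fall into only $m^{O(m)}$ deformation classes in total (\Cref{thm:count}).
\end{enumerate}

The idea of turning an undecidable problem into disconnectedness of a space of geometric objects is due to Nabutovsky. He proved non-computable lower bounds for isotopies of algebraic hyperspheres \cite{Nab89} and of thick hyperspheres \cite{Nab95}, and exponential lower bounds for numbers of components in spaces of metrics \cite{Nab96}. See \cite{Weinberger} for a survey and \cite{LN} for related counts of presentations and triangulations. We use his strategy. What we add is the identification of the limiting space of networks, and two constructions economical enough to reach the sharp orders. One places $R^n$ copies of an obstruction with $O(R)$ neurons. The other encodes $\ell$ bits with $O(\ell/\log \ell)$ neurons. Both use a single hidden layer in a fixed input dimension.

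Finding an optimal discrete gradient on a given complex is NP-hard \cite{JP}. In our examples the obstacle is different, since even the optimal gradient is large. The disconnected sets studied in \cite{NLPV} come from conservation laws of gradient flow and do not involve the decision boundary.

\subsection{Outline}

\Cref{sec:tools} collects tools from logic and topology, and \Cref{sec:families} sets up PL Morse theory for families of networks. \Cref{sec:stable} treats unbounded width. We prove the main theorem in \Cref{sec:main} and count deformation classes in \Cref{sec:count}. \Cref{sec:computation} discusses algorithms and low dimensions, and \Cref{sec:conclusion} lists limitations and open questions.

\section{Background: Computability and Differential Topology}
\label{sec:tools}

We use freely that first-order statements about the real field are decidable, and that connected components and triangulations of semialgebraic sets defined over $\mathbb{Q}$ can be computed \cite{BPR}. The dimension $n$ is fixed throughout, and implied constants may depend on it.

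\subsection{Undecidable families of groups}

Let $U$ be a Turing machine which, given a binary string $u=1^e0y$, runs the $e$th Turing machine on $u$. On a string with no $0$ it runs forever. We call $u$ \textbf{halting} if $U$ halts on $u$.

\begin{lemma}\label{lem:diagonal}
For every decidable set $D$ of strings there is an $e$ such that a string beginning with $1^e0$ is halting if and only if it belongs to $D$.
\end{lemma}

\begin{proof}
Let $e$ be the index of a machine that halts exactly on $D$.
\end{proof}

\begin{theorem}[Boone, Adian--Rabin, Novikov]\label{thm:groups}
\leavevmode
\begin{enumerate}
\item There are integers $p\geq1$ and $r\geq0$ such that from $u$ one can compute a group presentation $P_u$ with $p$ generators and $p+r$ relators, of total length $O(|u|+1)$, whose group is trivial if and only if $u$ is halting.
\item From $u$ one can compute a finite presentation of a group $G_u$ with $H_1(G_u;\Z)=H_2(G_u;\Z)=0$ which is trivial if and only if $u$ is halting.
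\end{enumerate}
\end{theorem}

For (1), Boone's construction gives a fixed finitely presented group and words $w_u$ of length $O(|u|+1)$ that are trivial exactly for halting $u$ \cite[Chapter 12]{Rotman}. The Adian--Rabin construction in \cite[Lemma 3.6]{Miller} then adds a fixed number of generators and relators, in which $w_u$ occurs a bounded number of times. Part (2) is the algebraic step in Novikov's theorem on the unrecognizability of spheres \cite{CL,VKF}.

\subsection{Smooth domains in high dimensions}

A \textbf{smooth domain} is a compact smooth $n$-dimensional submanifold of $\R^n$. The next two lemmas are standard, and we recall the arguments.

\begin{lemma}\label{lem:acyclic}
Let $n\geq6$, and let $G$ be finitely presented with $H_1(G;\Z)=H_2(G;\Z)=0$. There is an acyclic smooth domain $W$ with connected boundary such that $\pi_1(W)\cong\pi_1(\partial W)\cong G$.
\end{lemma}

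\begin{proof}
By Hopf's exact sequence, the free abelian group $H_2$ of a presentation complex consists of spherical classes. Attaching $3$-cells along a basis gives, up to homotopy, a finite acyclic simplicial complex $K$ of dimension at most $3$ with fundamental group $G$. The group containing the van Kampen obstruction is a quotient of $H^6(K\times K)=0$, so $K$ embeds in $\R^6$ by the van Kampen--Shapiro--Wu theorem (see \cite{FKT}). Let $W$ be a smooth regular neighborhood of $K$ in $\R^n$ \cite{Hirsch}. Since $K$ has codimension at least $3$, the space $\partial W\simeq W\setminus K$ is connected and has fundamental group $G$.
\end{proof}

\begin{lemma}\label{lem:standard}
Let $n\geq6$ and $r\geq0$. Any two smooth domains that have simply connected boundary and the homotopy type of a wedge of $r$ two-spheres are smoothly ambient isotopic. For $r=0$ they are isotopic to a round ball.
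\end{lemma}

\begin{proof}
Let $W$ be such a domain. Represent a basis of $\pi_2(W)$ by disjoint embedded spheres in its interior, join them by arcs to a base point, and let $W_0$ be a smooth regular neighborhood of the result. By general position and excision, the closure of $W\setminus W_0$ is a simply connected $h$-cobordism. It is a product \cite[Theorem 9.1]{Milnor}, so $W$ is isotopic to $W_0$. Any two such systems of spheres and arcs in $\R^n$ are isotopic by general position.
\end{proof}

\section{Background: Critical Vertices in Families of Networks}
\label{sec:families}

\subsection{Local characterization of Morse points}

To treat all architectures at once, we allow every neuron to read the input and all earlier neurons.

\begin{definition}[Network, Decision Region]
Let $\Theta_N$ be the space of parameters $\theta=(a,b,c,w)$ of the networks
\[
z_j=\langle a_j,x\rangle+b_j+\sum_{i<j}w_{ji}\relu(z_i),\qquad
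F_\theta=\langle a_0,x\rangle+b_0+\sum_{j=1}^N c_j\relu(z_j).
\]
The functions $z_1,\dots,z_N$ are the \textbf{node maps}. The \textbf{decision region} is $\Omega(F)=\{F\leq0\}$ and the \textbf{decision boundary} is $\{F=0\}$. We call $F$ \textbf{coercive} if $F(x)\to+\infty$ as $|x|\to\infty$.
\end{definition}

We often write $F$ for the parameter as well as the function. A feedforward network of any depth with at most $N$ hidden neurons lies in $\Theta_N$ after \textbf{padding} by neurons with $z_j\equiv-1$ and zero outgoing weights. A network is coercive exactly when the network obtained by deleting its biases is positive on the unit sphere. Hence coercivity is an open condition, and sublevel sets are bounded locally uniformly in $\theta$.

The cells of the \textbf{canonical polyhedral complex} $\CF$ are the closures of the sets on which the sign sequence of the node maps is constant. A cell is \textbf{flat} if $F$ is constant on it.

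\begin{definition}[Morse Point]
A point $x$ is a \textbf{Morse point} of $F$ if it lies in no flat cell of positive dimension, and the codimension of the smallest cell containing $x$ equals the number of node maps that vanish at $x$.
\end{definition}

This is a local form of the hypotheses of \cite{BM}. The next lemma expresses the cross-polytope structure used there in coordinates that vary with the parameters.

\begin{lemma}[Cf.\ \cite{BM,Masden}]\label{lem:normal}
Let $x_0$ be a Morse point of $F_{\theta_0}$, and let $S$ index the node maps vanishing at $x_0$. There is a neighborhood $O$ of $x_0$ such that, for all $\theta$ near $\theta_0$, the maps $z_j$, $j\in S$, and $n-|S|$ of the input coordinates $y$ form PL coordinates on $O$, and
\begin{equation}\label{eq:normal}
F_\theta=\gamma+\langle\beta,y\rangle+\sum_{j\in S}\bigl(\alpha_j^+\relu(z_j)+\alpha_j^-\relu(-z_j)\bigr).
\end{equation}
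The coefficients are continuous in $\theta$. Either $\beta\neq0$, or $|S|=n$ and all $\alpha_j^\pm\neq0$. Every point of $O$ is a Morse point of $F_\theta$.
\end{lemma}

\begin{proof}
Near $(x_0,\theta_0)$ the other node maps have constant nonzero signs. Eliminating them gives $z_S=\lambda_\theta(x)+T_\theta\relu(z_S)$, with $\lambda_\theta$ affine and $T_\theta$ strictly lower triangular. The smallest cell containing $x_0$ is locally $\{\lambda_{\theta_0}=0\}$, so $\lambda_{\theta_0}$ has rank $|S|$. Choose $y$ so that $(\lambda_\theta,y)$ is an affine isomorphism. The triangular map $z\mapsto z-T_\theta\relu(z)$ is a PL homeomorphism. Therefore $(z_S,y)$ are coordinates, and $x$ is an affine function of $z_S$, $\relu(z_S)$ and $y$. This gives \eqref{eq:normal}. The alternative for the coefficients says that there are no flat cells of positive dimension, and it is an open condition. The last claim can be read off in these coordinates.
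\end{proof}

A Morse point is a \textbf{critical vertex} if $|S|=n$ and $\alpha_j^+\alpha_j^->0$ for all $j\in S$. Its \textbf{index} is the number of $j$ with $\alpha_j^\pm<0$. This is the criterion of \cite{BM}: opposite edges both point toward the vertex or both point away from it. The lower link of a Morse vertex is a join of $n$ sets, each having zero, one or two points. It is a $(k-1)$-sphere at a critical vertex of index $k$, and a cone otherwise. The PL Morse lemma \cite[Section 2]{BB}, \cite{GLM} thus takes the following form.

\begin{lemma}\label{lem:morse}
Let $F$ be coercive, and suppose that all points of $F^{-1}[a,b]$ are Morse points. Up to homotopy equivalence relative to $\{F\leq a\}$, the set $\{F\leq b\}$ is obtained from $\{F\leq a\}$ by attaching one $k$-cell for each critical vertex of index $k$ with value in $(a,b]$.
\end{lemma}

\subsection{Deformations and surgeries}

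\begin{definition}[Deformation, Surgery]\label{def:deformation}
A coercive network is \textbf{tame} if its decision boundary consists of Morse points. It is \textbf{nonsingular} if, in addition, none of these is a critical vertex. A \textbf{deformation} in $\Theta_N$ is a continuous path of tame networks $F_t\in\Theta_N$ with nonsingular endpoints. A \textbf{surgery} is a pair $(t,v)$ such that $v$ is a critical vertex of $F_t$ and $F_t(v)=0$.

Let $d_N(F,F')$ be the least number of surgeries in a deformation in $\Theta_N$ from some network with decision region $\Omega(F)$ to some network with decision region $\Omega(F')$. It is $\infty$ if there is no such deformation with finitely many surgeries.
\end{definition}

Since only the regions at the endpoints are prescribed, a lower bound on $d_N$ applies to every way of representing $F$ and $F'$ in a larger architecture. For a space $X$, let $\nu(X)$ be the number of its components that are not simply connected.

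\begin{lemma}\label{lem:deform}
\leavevmode
\begin{enumerate}
\item The tame networks and the nonsingular networks form open sets. The homotopy type of the decision region is constant along a deformation without surgery.
\item $|\nu(\Omega(F))-\nu(\Omega(F'))|\leq 2d_N(F,F')$.
\item The number $d_N(F,F')$ is computable from $N$ and rational parameters for $F$ and $F'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_0$ be tame, with $q$ critical vertices on its decision boundary. Cover the boundary by finitely many neighborhoods from \Cref{lem:normal}, and choose $\epsilon>0$ so that they cover $\{|F_0|\leq5\epsilon\}$. For $F$ close enough to $F_0$, the set $\{|F|\leq4\epsilon\}$ consists of Morse points. Its only critical vertices are the continuations of the $q$ given ones, and their values lie in $(-\epsilon,\epsilon)$. This proves openness. We also have inclusions
\[
\{F_0\leq-4\epsilon\}\subset\{F\leq-3\epsilon\}\subset\{F_0\leq-2\epsilon\}\subset\{F\leq-\epsilon\}.
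\]
By \Cref{lem:morse}, both composites of two consecutive inclusions are homotopy equivalences. Hence all three inclusions are. So $\Omega(F)$ is obtained, up to homotopy, from the fixed space $\{F_0\leq-2\epsilon\}$ by attaching at most $q$ cells. The case $q=0$ proves (1). Attaching one cell changes $\nu$ by at most one, so $\nu$ varies by at most $2q$ near $F_0$. Summing over the singular times of a deformation proves (2).

For (3), the tame networks with a given value of $q$ form a semialgebraic set, described by a finite case distinction over sign sequences. Form a finite graph whose nodes are the components of the nonsingular set. Join two nodes by an edge of weight $q$ if their closures share a tame network with $q$ critical vertices on its boundary. A deformation with $j$ surgeries gives a walk of weight $j$, and the curve selection lemma gives the converse. The graph is computable, as are the sets of nodes containing networks with regions $\Omega(F)$ and $\Omega(F')$. Then $d_N$ is the distance between these sets.
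\end{proof}

\subsection{Networks with one hidden layer}

A \textbf{shallow} network of width $m$, or a network of architecture $(n,m,1)$, has the form $F=b_0+\sum_{i=1}^m c_i\relu(z_i)$ with $z_i=\langle a_i,x\rangle+b_i$. Its set of \textbf{formal gradients} at $x$, a version of Clarke's generalized gradient, is
\[
\partial F(x)=\Bigl\{\sum_i t_ic_ia_i\ :\ t_i\in[0,1],\quad t_i=1\text{ if }z_i(x)>0,\quad t_i=0\text{ if }z_i(x)<0\Bigr\}.
\]
It is compact, convex, and upper semicontinuous in $(x,\theta)$. For a $C^1$ function $h$ we put $\partial(h+F)=\nabla h+\partial F$.

\begin{definition}[Regular, Generic]
A shallow network, or the sum of one with a $C^1$ function, is \textbf{regular} if it is coercive and no formal gradient vanishes on its zero set. A shallow network is \textbf{generic} if it is coercive, its hyperplanes are in general position, it has no flat edges, and its values at vertices are distinct and nonzero.
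\end{definition}

Regularity is an open condition on the parameters. A generic network has only Morse points, and it is regular and nonsingular. Its \textbf{sublevel complex} $\CF_0$ consists of the cells contained in $\Omega(F)$. The region collapses onto $\CF_0$: for every other cell $C$ meeting $\Omega(F)$, in order of decreasing dimension, collapse $C\cap\Omega(F)$ from its face $C\cap\{F=0\}$.

\begin{lemma}\label{lem:isotopy}
Suppose that $f_0$ and $f_1$ are sums of a $C^1$ function and a shallow network, both positive outside a compact set. If no formal gradient of $f_t=(1-t)f_0+tf_1$ vanishes on $\{f_t=0\}$ for any $t\in[0,1]$, then $\{f_0\leq0\}$ and $\{f_1\leq0\}$ are topologically ambient isotopic.
\end{lemma}

\begin{proof}
Fix $t_0$. By separation and a partition of unity, there is a smooth vector field having inner product at least $1$ with all formal gradients of $f_t$ near $\{f_{t_0}=0\}$, for $t$ near $t_0$. Each $f_t$ is strictly increasing along its flow lines there. The flow lines form a bicollar of $\{f_{t_0}=0\}$, in which the nearby zero sets are continuous sections. Pushing along the flow lines gives the isotopy for $t$ near $t_0$, and $[0,1]$ is compact.
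\end{proof}

\begin{lemma}\label{lem:generic}
\leavevmode
\begin{enumerate}
\item If two nonsingular networks are joined by a path of regular shallow networks of width $m$, then they are joined by a shallow deformation of width $m$ without surgery.
\item A regular shallow network of width at most $m-n-1$ is joined, by a path of regular networks, to a generic network of width $m$. The latter is obtained by adding neurons of output weight zero and making an arbitrarily small perturbation. Given rational parameters, a rational generic network in the same component can be computed.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) At a critical vertex, $0$ is a formal gradient. So a regular tame network is nonsingular, and it suffices to show that the regular networks that are not tame form a semialgebraic set of codimension at least two. Linear dependence of $j\leq n$ of the affine functions $z_i$ has codimension $n+2-j\geq2$, and we exclude it. A boundary point $x$ that is not a Morse point is then the common point of $n+1$ hyperplanes, or lies in a flat cell of positive dimension. The first event imposes a nontrivial equation on the parameters other than $b_0$. So does the second, since regularity forces $z_i(x)>0$ for some $i$. In both cases $F(x)=0$ then determines $b_0$.

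(2) Add the neurons $x_1+1,\dots,x_n+1$ and $1-\sum_i x_i$ with output weight zero, and pad to width $m$. At every point one of these is positive, also after a small perturbation. Near this parameter, each way of failing to be generic imposes a nontrivial equation. For example, let $v\neq v'$ be vertices and $z_i(v)>0$. The coefficient of $c_i$ in $F(v)-F(v')$ is either $z_i(v)$, or else $\langle a_i,v-v'\rangle$ with $v$ and $v'$ independent of $a_i$. So rational generic networks are dense nearby. One in the right component of the regular set is found by enumeration.
\end{proof}

\begin{remark}
The proof of (1) shows that tameness is the typical behavior of a path. Among coercive shallow networks that have an active neuron at every boundary point, it fails only in codimension two.
\end{remark}

\section{Deformation and Cancellation at Unbounded Width}
\label{sec:stable}

In this section $n\geq1$ is arbitrary. Fix a closed cube $Q\subset\R^n$. Let $\mathcal R_m$ be the space of regular shallow networks of width $m$ whose decision region lies in the interior of $Q$. Let $\mathcal R_\infty$ be the direct limit of these spaces under padding. Let $\mathcal S$ be the space, with the $C^\infty$ topology, of smooth functions on $Q$ that are positive on $\partial Q$ and have $0$ as a regular value. The functions in $\mathcal S$ with a given region $\{f\leq0\}$ form a convex set, and the path components of $\mathcal S$ correspond to the smooth isotopy classes of smooth domains.

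We begin with a form of the usual approximation by ridge functions (cf.\ \cite{Pinkus}). A network $G$ is \textbf{$\eta$-close} to a $C^1$ function $f$ on a set if, on that set, $|G-f|\leq\eta$ and all formal gradients of $G$ are within $\eta$ of $\nabla f$.

\begin{lemma}\label{lem:approx}
For every smooth $f$ and $\eta>0$, some shallow network is $\eta$-close to $f$ on $Q$. A shallow network that is positive on $\partial Q$ can be made coercive and positive outside $Q$ by adding neurons whose node maps are negative on $Q$.
\end{lemma}

\begin{proof}
Approximate $f$ in $C^1$ by a polynomial, and write the polynomial as a sum of univariate polynomials in linear forms. Replace each of these by a fine PL interpolant, with one neuron for each breakpoint. The formal derivatives of an interpolant lie between adjacent slopes, which proves the first claim. For the second, the network is positive on the shell between $Q$ and a slightly larger cube $Q'$. Add a large multiple of the $\ell^1$-distance to $Q'$, which is a sum of $2n$ ReLUs.
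\end{proof}

Regularity is not a convex condition, but it becomes one when a reason for it is fixed.

\begin{definition}[Certificate]
A \textbf{certificate} for a smooth function or shallow network $f$ is a continuous map $(\kappa,\xi):Q\to\R\times\R^n$ such that
\[
\kappa(x)f(x)+\langle\xi(x),g\rangle>0\qquad\text{for all }x\in Q\text{ and }g\in\partial f(x).
\]
\end{definition}

\begin{theorem}\label{thm:stable}
The spaces $\mathcal R_\infty$ and $\mathcal S$ are weakly homotopy equivalent. The induced bijection of path components matches a network with any function in $\mathcal S$ that shares a certificate with it.
\end{theorem}

\begin{proof}
For each continuous $\zeta=(\kappa,\xi)$, let $\mathcal R^\zeta\subset\mathcal R_\infty$ and $\mathcal S^\zeta\subset\mathcal S$ be the sets of elements with certificate $\zeta$. They are open, by compactness of $Q$ and upper semicontinuity.

\textit{These sets are covers.} For $f$ in either space, the compact convex set $\{f(x)\}\times\partial f(x)$ misses the origin. Some vector has positive inner product with all of it, and the same vector works near $x$. A partition of unity gives a certificate.

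\textit{The covers have the same nerve.} Fix finitely many certificates. If a function in $\mathcal S$ has all of them, then so does a network in $\mathcal R_\infty$, by \Cref{lem:approx}. Conversely, suppose that a network $F$ has all of them. Replace $\relu$ by a smooth convex function that agrees with it outside $[-\delta,\delta]$, and call the result $F^\delta$. As $\delta\to0$ and $x_\delta\to x$, every limit of $\nabla F^\delta(x_\delta)$ lies in $\partial F(x)$. By compactness, $F^\delta$ lies in $\mathcal S$ and has all the certificates when $\delta$ is small.

\textit{Nonempty finite intersections are weakly contractible.} In $\mathcal S$ they are convex. In $\mathcal R_\infty$ we use spare neurons, as in \cite{VBB}. A compact family in the intersection lies in some $\mathcal R_m$. Fix a network $F^*$ in the intersection. Move padding neurons, in positions after the $m$th, to the neurons of $F^*$, keeping their output weights zero. Next interpolate the output weights and output bias linearly, so that each member $F$ of the family runs through $(1-t)F+tF^*$. Finally move the first $m$ neurons, which now have output weight zero, to $z\equiv-1$. Every step preserves the certificates, coercivity, and positivity outside the interior of $Q$. This contracts the family to a point.

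A space is weakly equivalent to the homotopy colimit of the finite intersections in any open cover \cite[Section 2]{DI}. Hence both spaces are weakly equivalent to the common nerve.
\end{proof}

The \textbf{smooth type} of a regular shallow network $F$ is the smooth isotopy class of $\{F^\delta\leq0\}$ for small $\delta$. It is constant along paths of regular networks. By \Cref{lem:isotopy}, this domain is homeomorphic to $\Omega(F)$. Taking $Q$ large and applying \Cref{lem:generic}(1) gives the following.

\begin{corollary}\label{cor:stable}
Two generic shallow networks are joined by a shallow deformation without surgery, at some finite width, if and only if they have the same smooth type.
\end{corollary}

For the ``only if'' direction, note that a nonsingular shallow network is regular, by \eqref{eq:normal}. We can also prescribe the critical vertices at the end of the deformation.

\begin{theorem}[Cancellation]\label{thm:cancel}
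Let $F$ be a generic shallow network. Let $f\in\mathcal S$ have only nondegenerate critical points in $W=\{f\leq0\}$, and suppose that $W$ represents the smooth type of $F$. Then a shallow deformation without surgery, at some finite width, takes $F$ to a generic network $F'$ whose critical vertices in $\Omega(F')$ correspond bijectively, with the same indices, to the critical points of $f$ in $W$.
\end{theorem}

\begin{proof}
Let $p_1,p_2,\dots$ be the critical points in $W$. At $p_j$ choose centered affine coordinates $y$ that diagonalize the Hessian, with signs $s_1,\dots,s_n$. The derivative of $f$ along $\xi_j=(s_iy_i)_i$ is positive near $p_j$, except at $p_j$. This remains true if the axes are moved slightly, so we may assume that the hyperplanes $y_i=0$ miss the other critical points. Put $\chi_j=\sum_i s_i|y_i|$, and choose a smooth function $\sigma$ that agrees with $\sum_{l\neq j}\chi_l$ near each $p_j$. Set
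\[
F'=G+\epsilon\sum_j\chi_j,
\]
where $G$ is $\epsilon^2$-close to $f-\epsilon\sigma$ on $Q$ and has no hyperplane through any $p_j$. We write $|y_i|=2\relu(y_i)-y_i$, carry the linear terms by neurons active on $Q$, and make $F'$ coercive by \Cref{lem:approx}.

For small $\epsilon$, the network $F'$ shares a certificate with $f$. Outside fixed small neighborhoods of the $p_j$, no formal gradient vanishes on $\Omega(F')$. Near $p_j$, every formal gradient has inner product at least $\epsilon\|y\|_1-O(\epsilon^2)\|y\|_1$ with $\xi_j$, so none vanishes for $y\neq0$. At $p_j$, formula \eqref{eq:normal} holds with $\alpha_i^\pm=\epsilon s_i+O(\epsilon^2)$. Thus $p_j$ is a critical vertex of the required index. By \Cref{lem:normal} and upper semicontinuity, the perturbation in \Cref{lem:generic}(2) preserves this list of critical vertices. Now apply \Cref{cor:stable}.
\end{proof}

In particular, if the smooth type is a round ball, all critical vertices in the region but one can be cancelled. More generally, suppose that $n\geq6$, that $W$ and $\partial W$ are simply connected, and that $H_*(W;\Z)$ is torsion-free. Then $f$ can be chosen with exactly $\operatorname{rk}H_k(W)$ critical points of index $k$ \cite[Theorem 6.1]{Smale}. The gradient of \cite{BM} is then \emph{perfect} on $\mathcal C(F')_0$.

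\section{Critical Vertices That Cannot Be Cancelled at Computable Size}
\label{sec:main}

From now on $n\geq6$. We show that the widths in \Cref{cor:stable} and \Cref{thm:cancel} have no computable bound, and that almost nothing is achieved below them.

\subsection{Periodic networks}

A shallow network can repeat a fixed shape $R^n$ times at a cost linear in $R$.

\begin{lemma}\label{lem:periodic}
From a string $u$ one can compute a constant $C(u)$ and, for each integer $R\geq1$, regular rational shallow networks $A_{u,R}$ and $B_{u,R}$ of width at most $C(u)R$ with the following properties.
\begin{enumerate}
\item $\Omega(A_{u,R})$ has $R^n$ components, each with fundamental group $G_u$.
\item $\Omega(B_{u,R})$ is connected, and its fundamental group is the free product of $R^n$ copies of $G_u$.
\item If $u$ is halting, then $A_{u,R}$ has the smooth type of $R^n$ disjoint round balls, and $B_{u,R}$ has the smooth type of one round ball.
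\end{enumerate}
\end{lemma}

\begin{proof}
We first construct $B_{u,R}$. Write $x=(x_1,x')$ and put $\delta=1/10$.

\textit{The periodic pattern.} Fix a $\Z^{n-1}$-periodic $C^2$ function $q(x')$, piecewise polynomial over $\mathbb Q$, that equals $1$ whenever some coordinate is within $\delta$ of an integer. We require that $0$ be a regular value and that $\{q\leq0\}$ consist of one round ball $\Delta$ in each unit cell. Consider the $\Z^n$-periodic functions given on $[0,1]^n$ by
\[
h(x)=q(x')+\rho(x)\prod_{i=1}^n\relu\bigl((x_i-\delta)(1-\delta-x_i)\bigr)^3,
\]
where $\rho$ is a rational polynomial. Put $Y=\{h\leq0\}\cap[0,1]^n$. Call $h$ \emph{suitable} if $0$ is a regular value, $Y$ is acyclic, $\partial Y$ is connected, and $\pi_1(Y)\cong\pi_1(\partial Y)\cong G_u$.

A suitable $h$ exists. Attach a small copy of the domain from \Cref{lem:acyclic} to the side of the rod $[0,1]\times\Delta$ by a boundary connected sum. The result is a regular sublevel set of a $C^2$ function that differs from $q$ only on a compact subset of $(\delta,1-\delta)^n$. This function is a $C^1$ limit of functions $h$ of the displayed form. A suitable $h$ can also be found by a search. Indeed, regularity is decidable, the pair $(Y,\partial Y)$ can be triangulated, and an isomorphism between finitely presented groups can be found, when there is one, by enumerating Tietze transformations.

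\textit{Approximation.} Compute a rational $\eta\in(0,1)$ such that $|h|+|\nabla h|>2\eta$ everywhere. The Fej\'er means of $h$ converge to $h$ in $C^1$ at a computable rate. Each is a finite sum of $1$-periodic functions of forms $\langle k,x\rangle$ with $k\in\Z^n$. Replace these univariate functions by rational periodic PL functions, so that the sum is $\eta$-close to $h$. None of this depends on $R$.

On $[-1,R+1]^n$ each form ranges over an interval of length $O_u(R)$. Make each PL function constant outside a slightly larger interval. The sum is now a shallow network $H$ whose width is at most a computable multiple of $R$, and it is $\eta$-close to $h$ on $[-1,R+1]^n$. Choose an integer $M$ with $|h|<M$ and $|H|<M$ on $\R^n$.

\textit{Truncation.} Define
\begin{align*}
\psi(t)&=\tfrac{2M}{\delta}\bigl(\relu(-t)+\relu(t-R)\bigr),\\
\phi(t)&=\tfrac{M}{\delta}\bigl(\relu(t-R)-2\,\relu(-t)+6\,\relu(-t-\delta/2)\bigr).
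\end{align*}
Both vanish on $[0,R]$. We have $\phi(-\delta)=\phi(R+\delta)=M$, and the minimum of $\phi$ is $\phi(-\delta/2)=-M$. For $0\leq t\leq1$ put
\[
h_t=(1-t)h+tH,\qquad f_t(x)=h_t(x)+\phi(x_1)+\sum_{i\geq2}\psi(x_i),
\]
and let $B_{u,R}=f_1$.

\textit{Every $f_t$ is regular.} Coercivity is clear. Since $|h_t|<M$, every zero $x$ lies in $(-\delta,R+\delta)^n$. Suppose first that some coordinate $x_i$ lies in an open interval on which its function $\phi$ or $\psi$ has nonzero slope. That slope has absolute value at least $M/\delta>\eta$, while $\partial_ih(x)=0$. Hence no formal gradient vanishes at $x$.

Otherwise all $\psi(x_i)$ vanish and $\phi(x_1)\in\{0,-M\}$. Since $|h_t|<M$, we get $\phi(x_1)=0$ and $h_t(x)=0$. So $|h(x)|\leq\eta$ and $|\nabla h(x)|>\eta$. The terms $\phi$ and $\psi$ affect the formal gradients only in coordinates with $x_i\in\{0,R\}$, where $\partial_ih(x)=0$. Therefore every formal gradient has inner product at least $|\nabla h|^2-\eta|\nabla h|>0$ with $\nabla h(x)$.

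\textit{The decision region.} By \Cref{lem:isotopy} it suffices to describe $\{f_0\leq0\}$. Its part in $0\leq x_1\leq R$ consists of $R^n$ translates of $Y$, glued along copies of $\Delta$ into $R^{n-1}$ chains. Its part in $x_1\geq R$ consists of one ball capping each chain. Its part in $x_1\leq0$ projects onto the convex polytope $\{\sum_{i\geq2}\psi(x_i)\leq M-1\}$. The fibers are segments that vary continuously and shrink to points exactly over the boundary of the polytope. This part is therefore a ball, and it meets each chain in one copy of $\Delta$.

Thus the region is homotopy equivalent to a wedge of $R^n$ copies of $Y$, and its boundary is a connected sum of copies of $\partial Y$. This proves (2). If $u$ is halting, the region is contractible with simply connected boundary, and \Cref{lem:standard} identifies its smooth type.

\textit{The network $A_{u,R}$.} Repeat the construction with $q\equiv1$, so that there is no rod, and with $\psi(x_1)$ in place of $\phi(x_1)$. The region is now homeomorphic to $R^n$ disjoint copies of $Y$. If $u$ is halting, each component of its smoothing is a smooth ball by \Cref{lem:standard}. By the disc theorem, any two systems of $R^n$ disjoint smooth balls are isotopic.
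\end{proof}

\subsection{The lower bounds}

\begin{theorem}\label{thm:main}
Let $n\geq6$. Let $\Phi,\omega:\N\to\N$ be computable and positive, with $\omega$ nondecreasing and unbounded. For every sufficiently large $m$ there are generic networks $A,A',B$ of architecture $(n,m,1)$, with rational parameters, such that $B$ has the smooth type of a round ball, $A$ and $A'$ have the smooth type of equally many disjoint round balls, and the following hold.
\begin{enumerate}
\item Every discrete gradient vector field on $\mathcal C(B)_0$, or on any of its first $\Phi(m)$ barycentric subdivisions, has at least $m^n/\omega(m)$ critical edges.
\item Suppose that a deformation in $\Theta_{\Phi(m)}$ without surgery starts at a network with decision region $\Omega(B)$ and ends at $B'$, and that $\Omega(B')$ consists of Morse points. Then $B'$ has at least $m^n/\omega(m)$ critical vertices of index $1$ in $\Omega(B')$.
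\item $d_{\Phi(m)}(A,A')\geq m^n/\omega(m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{The candidates.} Fix one halting string $u_0$. Let $R(m)$ be the least integer $R\geq1$ with $R^n\geq2m^n/\omega(m)$. Then $R(m)\leq m(2/\omega(m))^{1/n}+1$. Hence we can compute a strictly increasing sequence $m_\ell$ such that
\[
\max\{C(u),C(u_0)\}\,R(m)\leq m-n-1\qquad\text{whenever }|u|=\ell\text{ and }m\geq m_\ell.
\]
For $|u|=\ell$ and $m_\ell\leq m<m_{\ell+1}$, apply \Cref{lem:generic}(2) to $A_{u,R}$, $A_{u_0,R}$ and $B_{u,R}$, with $R=R(m)$. This computes generic networks $A,A',B$ of width $m$ with the same respective smooth types.

\textit{For these candidates, (1)--(3) are decidable.} Statement (1) is a finite check, and (3) is decidable by \Cref{lem:deform}(3). For (2), compute the components of the nonsingular set in $\Theta_{\Phi(m)}$ that contain a network with region $\Omega(B)$. Then test whether they meet the semialgebraic set of networks whose region consists of Morse points and contains fewer than $m^n/\omega(m)$ critical vertices of index $1$.

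\textit{If $u$ is not halting, (1)--(3) hold.} In this case $G_u\neq1$. By Grushko's theorem, $\pi_1(\Omega(B))$ needs at least $R^n$ generators. A complex with a discrete gradient is homotopy equivalent to a CW complex with one cell for each critical cell \cite{Forman}, which gives (1). In the situation of (2), we have $\Omega(B')\simeq\Omega(B)$ by \Cref{lem:deform}(1). Applying \Cref{lem:morse} with $a<\min B'$ and $b=0$ shows that there are at least $R^n$ critical vertices of index $1$. Finally $\nu(\Omega(A))=R^n$ and $\nu(\Omega(A'))=0$, so \Cref{lem:deform}(2) gives $d_{\Phi(m)}(A,A')\geq R^n/2$.

\textit{Diagonalization.} Let $D$ be the set of strings $u$ for which (1)--(3) hold for all $m$ with $m_{|u|}\leq m<m_{|u|+1}$. It is decidable, and it contains every string that is not halting. Take $e$ from \Cref{lem:diagonal}. If a string beginning with $1^e0$ were not halting, it would belong to $D$ and hence be halting. So every such string is halting, and therefore belongs to $D$.

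For $m\geq m_{e+1}$, choose such a string $u$ with $m_{|u|}\leq m<m_{|u|+1}$. Its candidates satisfy (1)--(3) because $u\in D$. They have the stated smooth types by \Cref{lem:periodic}(3).
\end{proof}

The exponent $n$ cannot be improved in any of the three statements.

\begin{lemma}\label{lem:upper}
A generic $(n,m,1)$ network has at most $\binom mn$ critical vertices, and its sublevel complex has a discrete gradient with at most $\binom mn$ critical cells. Any two such networks satisfy $d_{2m}(F,F')\leq2\binom mn$.
\end{lemma}

\begin{proof}
There are $\binom mn$ vertices, and the gradient of \cite{BM} restricts to $\CF_0$. For the last claim, raise the output bias of $F$ until its decision region is empty. Each vertex causes at most one surgery. Do the same for $F'$. The two resulting positive coercive networks are joined through positive coercive networks of width $2m$, by using spare neurons as in \Cref{thm:stable}.
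\end{proof}

So the best way to move $A$ to the isotopic network $A'$ at size $\Phi(m)\geq 2m$ is, up to a factor $O(\omega(m))$, to erase one decision region and grow the other from nothing. At some larger width no surgery is needed.

\section{Counting Deformation Classes of a Fixed Architecture}
\label{sec:count}

We now show that one smooth type contains about as many deformation classes as the whole architecture. This needs a realization result whose width is linear in the size of a complex.

\begin{lemma}\label{lem:realize}
Let $n\geq6$, and let $K$ be a simplicial complex of dimension at most $2$ with $s\geq1$ simplices. One can compute a regular rational shallow network of width at most $(2n+3)s+2n$ whose decision region is a regular neighborhood of a copy of $K$ in $\R^n$.
\end{lemma}

\begin{proof}
\textit{A polytope containing $K$ in its boundary.} We use the classical neighborliness of the moment curve $(t,t^2,\dots,t^n)$. Place the vertices $v$ of $K$ on it at distinct integers $t_v$. For each simplex $\tau$, let $\lambda_\tau$ be the affine function that restricts to $\prod_{v\in\tau}(t-t_v)^2$ on the curve. It vanishes at the vertices of $\tau$ and is positive at the others. In particular $K$ is linearly embedded.

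Describe $\tau$ by at most $2n+1$ affine inequalities $\mu_{\tau,i}\geq0$. For a small rational $\eta>0$, the inequalities
\[
\lambda_\tau\geq0,\qquad \lambda_\tau+\eta\mu_{\tau,i}\geq0
\]
hold at all vertices of $K$. Together with the $2n$ inequalities of a large box they define a polytope $P\supset|K|$, and $P\cap\{\lambda_\tau=0\}=\tau$. Let $\Pi$ be the sum of $\relu(-L)$ over all the defining inequalities $L\geq0$ of $P$.

\textit{The network.} For $\epsilon>0$ put
\[
F_\epsilon(x)=2\Pi(x)+\frac{\epsilon}{2}-\sum_{\tau\in K}\relu\bigl(\epsilon-\lambda_\tau(x)\bigr).
\]
It has the stated width, and it is coercive because $F_\epsilon\geq\Pi-s\epsilon$. A sum of ReLUs is the maximum of the partial sums of their arguments. Therefore $\Omega(F_\epsilon)=\{g\leq\epsilon\}$, where
\[
g=\min_{\emptyset\neq S\subset K}\ \frac{2\Pi+\sum_{\tau\in S}\lambda_\tau}{|S|-1/2}.
\]
Each numerator is at least $\Pi+\sum_{\tau\in S}\relu(\lambda_\tau)$. So $g$ is a proper nonnegative PL function with zero set $|K|$. Triangulate $\{g\leq1\}$ so that $g$ is linear on simplices. If $\epsilon$ is smaller than all positive vertex values, then $\{g\leq\epsilon\}$ is a regular neighborhood of $|K|$ \cite[Chapter 3]{RS}.

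\textit{Regularity.} Regard $F_\epsilon(x)$ as a network $\widehat F$ in the variables $(x,\epsilon)$. It vanishes on $|K|\times\{0\}$, and its zeros with $\epsilon>0$ approach this set as $\epsilon\to0$. There are finitely many cells. So for small $\epsilon$, the smallest cell containing a zero $(x,\epsilon)$ also contains a point $(y,0)$ with $y\in|K|$. All formal gradients $(v,\beta)$ of $\widehat F$ at $(x,\epsilon)$ agree with the true derivative along this cell. Hence
\[
\langle v,x-y\rangle+\beta\epsilon=0.
\]
At a zero some $\epsilon-\lambda_\tau$ is positive, so $\beta\leq-1/2$ and $v\neq0$. Thus $F_\epsilon$ is regular for all small $\epsilon$. Both requirements on $\epsilon$ are decidable, so a rational $\epsilon$ can be found.
\end{proof}

\begin{lemma}\label{lem:compress}
From a string $u$ of length $\ell\geq2$ one can compute a simplicial $2$-complex $K_u$ with $O(\ell/\log\ell)$ simplices that is homotopy equivalent to the presentation complex of $P_u$.
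\end{lemma}

\begin{proof}
We may assume that $\ell$ is large. Let $k=\lfloor\frac12\log_{2p}\ell\rfloor$. For each word of length between $2$ and $k$ in the generators and their inverses, add a generator, and a relator of length $3$ expressing it as its longest proper prefix times its last letter. These are $O(\sqrt\ell)$ elementary expansions. Cut the original relators into blocks of length $k$, with one shorter block if necessary, and replace each block by its generator. This changes the attaching maps by homotopies. The new presentation has total length $O(\ell/\log\ell)$, and the second barycentric subdivision of its complex is the required $K_u$.
\end{proof}

\begin{theorem}\label{thm:count}
For each $n\geq6$ there are constants $c,C>0$ and a smooth domain $W\subset\R^n$ with the following properties.
\begin{enumerate}
\item For every computable $\Phi$ and all sufficiently large $m$, there are at least $m^{cm}$ generic $(n,m,1)$ networks of smooth type $W$ such that $d_{\Phi(m)}(F,F')>0$ for any two of them.
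\item The generic $(n,m,1)$ networks can be divided into at most $m^{Cm}$ classes, such that any two networks in a class are joined by a deformation without surgery in the same architecture.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Lower bound.} Let $W$ be a smooth regular neighborhood of a wedge of $r$ two-spheres, with $r$ from \Cref{thm:groups}(1). Put $\ell(m)=\lfloor m/C_1\rfloor\lfloor\log_2m\rfloor$ for a large integer $C_1$. By \Cref{lem:realize,lem:compress,lem:generic}, for each $m\geq C_1$ and each $u$ of length $\ell(m)$ we can compute a generic $(n,m,1)$ network $F_{u,m}$ whose region is homeomorphic to a regular neighborhood of $K_u$. This region is simply connected exactly when $u$ is halting. In that case $K_u$ is a simply connected $2$-complex of Euler characteristic $1+r$, so it is homotopy equivalent to a wedge of $r$ two-spheres. The boundary of the region is then simply connected by general position. By \Cref{lem:standard}, the smooth type is $W$.

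Call two strings $u,u'$ of length $\ell$ \emph{related} if $d_{\Phi(m)}(F_{u,m},F_{u',m})=0$ for one of the finitely many $m\geq C_1$ with $\ell(m)=\ell$. By \Cref{lem:deform}, this relation is decidable, and related strings are both halting or both not halting. Let $D$ be the set of strings $1^e0y$ that are not related to any lexicographically earlier string $1^e0y'$ of the same length. Take $e$ from \Cref{lem:diagonal}.

Suppose that two distinct strings of length $\ell$ beginning with $1^e0$ are related. Let $u$ be the first one that is related to an earlier one, $u'$. Then $u'\in D$ and $u\notin D$. So $u'$ is halting and $u$ is not, a contradiction. Hence these strings are pairwise unrelated. They all belong to $D$, so they are all halting. This gives $2^{\ell(m)-e-1}$ networks as required. Their number exceeds $m^{cm}$ for large $m$, with $c=1/(2C_1)$.

\textit{Upper bound.} There are $O(m)$ parameters. By Warren's theorem \cite{Warren}, the complement of the zero sets of $m^{O(1)}$ polynomials of bounded degree in these parameters has $m^{O(m)}$ components. Apply this first to the $n\times n$ minors of $(a_i)$ and the $(n+1)\times(n+1)$ minors of $(a_i,b_i)$. Their signs determine the sign sequences of $\CF$. For each of the $m^{O(m)}$ resulting complexes, apply it again, adding the numerators of the values at vertices and of the slopes of edges. This gives $m^{O(m)}$ path-connected sets in total. On each of them the complex, its $\nabla F$-orientation, and the signs of $F$ at the vertices are constant. Coercivity is determined by the orientations of the unbounded edges. So if one of these sets contains a generic network, all its members are nonsingular.
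\end{proof}

By \Cref{cor:stable}, all the networks in (1) can be joined without surgery at some finite width.

\section{Computational considerations}
\label{sec:computation}

\subsection{Simplification algorithms}

The first part of \Cref{thm:main} uses very little about discrete gradients. Consider any algorithm that takes a rational generic network with connected decision region, always terminates, and returns a presentation of the fundamental group of that region. The statement that its output for $B$ has at least $m^n/\omega(m)$ generators is decidable, and it holds when $u$ is not halting. It can therefore be added to (1)--(3) without changing the proof.

So for $n\geq6$, no scheme for reducing a cell structure while preserving its homotopy type improves the worst-case exponent $n$ of the gradient in \cite{BM}. This holds whatever the running time, and even on inputs whose decision region is a ball. Purely algebraic reduction of the chain complex is not affected, since it forgets the fundamental group.

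\subsection{Low input dimensions}

Some restriction on $n$ is necessary. For $n\leq3$, one can decide whether a rational generic network has the smooth type of $k$ disjoint balls. By the Schoenflies and Alexander theorems, this happens exactly when its region has $k$ components, each bounded by one sphere. Given $m$, compute a rational generic network in each component of the nonsingular $(n,m,1)$ networks that contains a generic one. For each pair representing equally many balls, search for a width at which they are joined without surgery. The search ends by \Cref{cor:stable}. The largest width found is a computable function of $m$. Thus the third part of \Cref{thm:main} is false for $n\leq3$.

\section{Conclusion}
\label{sec:conclusion}

We have compared deformations of ReLU networks with deformations of smooth functions. With one hidden layer of unbounded width, the two theories have the same weak homotopy type, and critical vertices cancel whenever smooth critical points do. In input dimension at least six, no computable increase in width or depth makes this agreement effective. The number of surviving critical vertices and the number of necessary surgeries can both be $m^{n-o(1)}$, and one smooth type can split into $m^{\Theta(m)}$ classes.

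These results have limitations. They concern worst-case networks, and we make no claim that training encounters them. They require coercivity and tameness along the path, so paths on which the decision boundary passes through a flat cell of positive dimension are not covered. They also do not give the exact list of realizable $\nabla F$-orientations asked for in \cite{BM}.

Several questions remain. We do not know what happens in dimensions four and five, or the true width needed in dimensions two and three. We do not know whether the factor $\omega(m)$ can be replaced by a constant. Finally, our bound on surgeries uses decision regions with many components. For a single ball our method forces only one surgery, because attaching one $2$-cell may lower the rank of a fundamental group by a large amount. A stronger bound appears to require estimates for the number of elements needed to normally generate a free product of perfect groups.

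\begin{thebibliography}{99}

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Second edition, Springer, 2006.

\bibitem{Beshkov} K. Beshkov. Constructive bounds for the topological expressivity of neural networks. arXiv:2610.13931, 2026.

\bibitem{BB} M. Bestvina and N. Brady. Morse theory and finiteness properties of groups. \emph{Invent. Math.} 129, 1997.

\bibitem{BM} R. Brooks and M. Masden. Combinatorial regularity for relatively perfect discrete Morse gradient vector fields of ReLU neural networks. arXiv:2412.18005, 2024.

\bibitem{Cerf} J. Cerf. La stratification naturelle des espaces de fonctions diff\'erentiables r\'eelles et le th\'eor\`eme de la pseudo-isotopie. \emph{Publ. Math. IH\'ES} 39, 1970.

\bibitem{CNBW} C. Chen, X. Ni, Q. Bai and Y. Wang. A topological regularizer for classifiers via persistent homology. \emph{AISTATS}, 2019.

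\bibitem{CL} A. V. Chernavsky and V. P. Leksine. Unrecognizability of manifolds. \emph{Ann. Pure Appl. Logic} 141, 2006.

\bibitem{DI} D. Dugger and D. C. Isaksen. Topological hypercovers and $\mathbb A^1$-realizations. \emph{Math. Z.} 246, 2004.

\bibitem{EG} E. Ergen and M. Grillo. Topological expressivity of ReLU neural networks. arXiv:2310.11130, 2023.

\bibitem{Forman} R. Forman. Morse theory for cell complexes. \emph{Adv. Math.} 134, 1998.

\bibitem{FKT} M. H. Freedman, V. S. Krushkal and P. Teichner. Van Kampen's embedding obstruction is incomplete for $2$-complexes in $\R^4$. \emph{Math. Res. Lett.} 1, 1994.

\bibitem{GL} J. E. Grigsby and K. Lindsey. On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks. \emph{SIAM J. Appl. Algebra Geom.} 6, 2022.

\bibitem{GLM} J. E. Grigsby, K. Lindsey and M. Masden. Local and global topological complexity measures of ReLU neural network functions. arXiv:2204.06062, 2022.

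\bibitem{Hirsch} M. W. Hirsch. Smooth regular neighborhoods. \emph{Ann. of Math.} 76, 1962.

\bibitem{JP} M. Joswig and M. E. Pfetsch. Computing optimal Morse matchings. \emph{SIAM J. Discrete Math.} 20, 2006.

\bibitem{LN} B. Lishak and A. Nabutovsky. Sizes of spaces of triangulations of $4$-manifolds and balanced presentations of the trivial group. \emph{J. Topol. Anal.} 11, 2019.

\bibitem{Masden} M. Masden. Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks. arXiv:2207.07696, 2022.

\bibitem{Miller} C. F. Miller III. Decision problems for groups: survey and reflections. In \emph{Algorithms and Classification in Combinatorial Group Theory}, Springer, 1992.

\bibitem{Milnor} J. Milnor. \emph{Lectures on the $h$-Cobordism Theorem}. Princeton University Press, 1965.

\bibitem{Nab89} A. Nabutovsky. Nonrecursive functions in real algebraic geometry. \emph{Bull. Amer. Math. Soc.} 20, 1989.

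\bibitem{Nab95} A. Nabutovsky. Non-recursive functions, knots ``with thick ropes'', and self-clenching ``thick'' hyperspheres. \emph{Comm. Pure Appl. Math.} 48, 1995.

\bibitem{Nab96} A. Nabutovsky. Disconnectedness of sublevel sets of some Riemannian functionals. \emph{Geom. Funct. Anal.} 6, 1996.

\bibitem{NLPV} M. Nurisso, P. Leroy, G. Petri and F. Vaccarino. Topology and geometry of the learning space of ReLU networks: connectivity and singularities. arXiv:2602.00693, 2026.

\bibitem{Pinkus} A. Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numer.} 8, 1999.

\bibitem{Rotman} J. J. Rotman. \emph{An Introduction to the Theory of Groups}. Fourth edition, Springer, 1995.

\bibitem{RS} C. P. Rourke and B. J. Sanderson. \emph{Introduction to Piecewise-Linear Topology}. Springer, 1972.

\bibitem{Smale} S. Smale. On the structure of manifolds. \emph{Amer. J. Math.} 84, 1962.

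\bibitem{VBB} L. Venturi, A. S. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{J. Mach. Learn. Res.} 20, 2019.

\bibitem{VKF} I. A. Volodin, V. E. Kuznetsov and A. T. Fomenko. The problem of discriminating algorithmically the standard three-dimensional sphere. \emph{Russian Math. Surveys} 29, 1974.

\bibitem{Warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.

\bibitem{Weinberger} S. Weinberger. \emph{Computers, Rigidity, and Moduli}. Princeton University Press, 2005.

\end{thebibliography}
\end{document}
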